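# The Number of Solutions to Variational-Hemivariational Inequalities on Star-Shaped Unions of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under the usual strong monotonicity and smallness hypotheses, a variational-hemivariational inequality has exactly one solution on a closed convex set. We ask what remains of this uniqueness when the constraint set is closed, star-shaped with respect to a ball, and a union of $k$ convex sets. If the constraint is imposed in a space of dimension $n\le\infty$, we prove under the same hypotheses that the number of solutions, in the sense of the Clarke tangent cone, lies between $1$ and $2\sum_{m<n}\binom{k-1}{m}-1$. No compactness, smoothness or nondegeneracy is assumed. One fixed set attains the upper bound for all admissible operators and potentials, on an open set of loads. We also obtain the sharp bound for an added superpotential which is a minimum of $k$ continuous convex functions. Finally, for problems in general position whose unconstrained solution is infeasible, and with the dimension left free, we determine how the solutions can be distributed among the convex pieces. The possible patterns are the families of critical faces of combinatorial vector fields on a simplex, and potential operators give exactly the patterns of acyclic fields.

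**Keywords:** variational-hemivariational inequality; star-shaped set; Clarke tangent cone; number of solutions; nerve; combinatorial vector field

**MSC:** 47J20; 49J40; 49J52; 52A30; 52A35

## 1. Introduction

Let $V$ be a real reflexive Banach space. Given $A\colon V\to V^*$, a convex function $\varphi$, a locally Lipschitz function $j$, a load $f\in V^*$ and a set $K\subset V$, we look for $u\in K$ such that

$$\langle Au-f,v-u\rangle+j^0(u;v-u)+\varphi(v)-\varphi(u)\ge0\quad\text{for all } v\in u+T_K(u),\tag{1}$$

where $T_K(u)$ is a Clarke tangent cone. For convex $K$ and test elements $v\in K$, strong monotonicity and a smallness condition give existence and uniqueness, see [1]. Sets which are star-shaped with respect to a ball were treated in [2–4] for stationary problems and in [5] for evolution problems. Migórski and Long [6] proved existence for the full inequality (1), under the hypotheses that give uniqueness in the convex case, with the constraint placed in a Hilbert space into which $V$ embeds compactly. Their example of an admissible set is a finite union of closed convex sets with a common interior point.

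It is natural to ask how many solutions (1) can have on such a union. To our knowledge, this has not been studied. Our first result is that, for $k$ pieces in a space of dimension $n\le\infty$, the maximum is exactly

$$N(k,n)=2\sum_{0\le m<n}\binom{k-1}{m}-1.\tag{2}$$

Thus $N(k,2)=2k-1$, $N(k,3)=k^2-k+1$, and $N(k,n)=2^k-1$ for $n\ge k$. This is one less than Schläfli's number of regions cut out by $k$ generic hyperplanes through the origin of $\mathbb R^n$. The bound covers every degenerate configuration, and the maximum is the same for all admissible $A$, $j$ and $\varphi$. Our second result concerns problems in general position with an infeasible unconstrained solution. With the dimension left free, it characterizes the families of sets of pieces on which the solutions can lie.

Several ingredients have predecessors. We use an index which, for the metric projection in $\mathbb R^n$, is Schneider's index for finite unions of convex bodies [7]. Morse and Poincaré–Hopf theories for finite-dimensional problems with smooth defining functions appear in [8,9]. Nerves are used in [10] to count the holes of a union of convex sets, a problem studied earlier by Kovalev. Partitions of families of constraints into intervals are known from violator spaces [11,12] and from the Morse theory of Čech complexes [13]. The representation of acyclic violator spaces by abstract minimization problems in [11] is a combinatorial forerunner of our Theorem 2(b). Combinatorial vector fields are due to Forman [14]. Our contribution consists of the sharp count and the characterization of the solution patterns of (1).

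Section 2 collects the tools. Section 3 states the problem and Theorem 1, which is proved in Section 4. Section 5 contains the classification, and Section 6 treats a semipermeability model.

## 2. Basic Material

We write $[k]=\{1,\dots,k\}$. Our reference for nonsmooth analysis is [15].

**Operators and generalized derivatives.** An operator $A\colon V\to V^*$ is pseudomonotone if it is bounded on bounded sets and, whenever $u_r\to u$ weakly and $\limsup\langle Au_r,u_r-u\rangle\le0$, one has $\liminf\langle Au_r,u_r-v\rangle\ge\langle Au,u-v\rangle$ for all $v$. It is potential if it is the Gâteaux derivative of a function $\Psi\colon V\to\mathbb R$. For a locally Lipschitz function $j$, we put

$$j^0(u;z)=\limsup_{v\to u,\ t\downarrow0}\frac{j(v+tz)-j(v)}{t},\qquad \partial j(u)=\{\xi\in V^*\mid \xi\le j^0(u;\cdot)\}.$$

The function $j^0(u;\cdot)$ is sublinear and continuous.

**Tangent cones.** Let $C$ be a closed subset of a Banach space and $x\in C$. The Clarke tangent cone $T_C(x)$ consists of the vectors $z$ such that, for all $x_r\to x$ in $C$ and $t_r\downarrow0$, there are $z_r\to z$ with $x_r+t_rz_r\in C$. It is a closed convex cone. The Bouligand cone consists of the vectors $z$ such that $x+t_rz_r\in C$ for some $t_r\downarrow0$ and $z_r\to z$. For convex $C$, both cones equal the closure of $\mathbb R_+(C-x)$. For locally Lipschitz $\psi$, Theorem 2.4.9 in [15] gives

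$$T_{\operatorname{epi}\psi}(x,\psi(x))=\operatorname{epi}\psi^0(x;\cdot).\tag{3}$$

**Lemma 1.** *Let $C$ be a finite union of closed convex sets $C_i$, and let $x\in C$. Put $T_i=T_{C_i}(x)$ for the indices with $x\in C_i$, and $T=\bigcup T_i$. Then $\bigcap T_i\subset T_C(x)$ and $T+T_C(x)\subset T$.*

**Proof.** Apart from finitely many terms, a sequence in $C$ converging to $x$ splits into finitely many subsequences, each lying in one set $C_i$ that contains $x$. This gives the first inclusion, and shows that $T$ is the Bouligand cone of $C$. Let $y\in T$ and $z\in T_C(x)$. Choose $x_r=x+t_ry_r\in C$ with $y_r\to y$ and $t_r\downarrow0$. There are $z_r\to z$ with $x+t_r(y_r+z_r)\in C$, so $y+z\in T$. □

**Nerves.** The nerve of a finite family $(Q_i)$ is the simplicial complex formed by the nonempty index sets $I$ with $\bigcap_{i\in I}Q_i\ne\emptyset$. We use homology with rational coefficients and write $\chi$ for the Euler characteristic. Besides Helly's theorem, we need two classical facts, see [16,17].

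**Lemma 2.** *The nerve of a finite family of compact convex subsets of $\mathbb R^d$, $d\ge1$, is homotopy equivalent to their union. Its homology vanishes in all degrees $\ge d$.*

## 3. Formulation of the Problem

Let $E$ be a real Banach space of dimension $n\in\{1,2,\dots,\infty\}$, let $L\colon V\to E$ be linear, and let $K_0\subset E$. We set

$$K=L^{-1}(K_0),\qquad T_K(u):=L^{-1}\big(T_{K_0}(Lu)\big).$$

The framework of [6] corresponds to a compact embedding $L$ into a Hilbert space. The identity of $V$ gives the intrinsic Clarke cone of $K$, and $E=\mathbb R^n$ describes a constraint on $n$ measurements of the state. We abbreviate

$$\Phi(u,v)=\langle Au-f,v-u\rangle+j^0(u;v-u)+\varphi(v)-\varphi(u).$$

**Problem 1.** *Find $u\in K$ such that $\Phi(u,v)\ge0$ for all $v\in u+T_K(u)$.*

We use the following hypotheses.

$\underline{H(A)}$: $A$ is pseudomonotone and $\langle Au-Av,u-v\rangle\ge m_A\|u-v\|^2$ for all $u,v\in V$, with $m_A>0$.

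$\underline{H(j)}$: $j\colon V\to\mathbb R$ is locally Lipschitz, and there are $c_0,c_1,\alpha_j\ge0$ such that, for all $u,v\in V$ and $\xi\in\partial j(u)$,

$$\|\xi\|\le c_0+c_1\|u\|,\qquad j^0(u;v-u)+j^0(v;u-v)\le\alpha_j\|u-v\|^2.$$

$\underline{H(\varphi)}$: $\varphi\colon V\to\mathbb R$ is convex and lower semicontinuous, hence continuous.

$\underline{H(L)}$: $L$ is bounded and has dense range.

$\underline{H(K)}$: $K_0$ is nonempty, closed, and a union of $k$ convex sets. It is star-shaped with respect to a ball $\mathbb B$ of positive radius, that is, it contains every segment joining a point of $K_0$ to a point of $\mathbb B$.

We call the data *admissible* if $H(A)$, $H(j)$, $H(\varphi)$ and $H(L)$ hold together with the smallness condition

$$\mu:=m_A-\alpha_j>0.\tag{4}$$

**Theorem 1.** *Let $k\ge1$ and $n=\dim E$.*

*(a) For admissible data, every $f\in V^*$ and every $K_0$ satisfying $H(K)$, Problem 1 has at least one and at most $N(k,n)$ solutions.*

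*(b) There are a set $K_0$ satisfying $H(K)$ and a functional $\eta\in E^*$, depending only on $E$ and $k$, with the following property. For all admissible data and every bounded set $D\subset V^*$, there is $t_0$ such that Problem 1 with load $f-tL^*\eta$ has exactly $N(k,n)$ solutions whenever $f\in D$ and $t\ge t_0$.*

**Remark 1.** The bound fails without star-shapedness. Let $V=E=\mathbb R^2$, let $A$ and $L$ be the identity, $j=\varphi=0$, and let $K_0$ be a union of $k$ lines in general position. For generic $f$, the crossings and the projections of $f$ onto the lines give $\binom k2+k$ solutions. This exceeds $2k-1$ for $k\ge3$.

## 4. Proof of Theorem 1

We compare Problem 1 with the inequalities posed on intersections of the convex pieces. These are covered by the existence and uniqueness theorem of [1], which we use in the following form.

**Lemma 3.** *For admissible data and every nonempty closed convex set $C\subset V$, there is exactly one $u\in C$ such that $\Phi(u,v)\ge0$ for all $v\in C$.*

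The hypotheses also give

$$\Phi(u,v)+\Phi(v,u)\le-\mu\|u-v\|^2.\tag{5}$$

If $\xi\in Av-f+\partial j(v)+\partial\varphi(v)$, then $\Phi(v,u)\ge\langle\xi,u-v\rangle$. Hence (5) implies

$$M(v):=\sup_{u\in V}\Phi(u,v)\le\frac{\|\xi\|^2}{4\mu}.\tag{6}$$

For fixed $v$, this bound is uniform over bounded sets of loads.

The closed convex hull of $\mathbb B$ and any convex subset of $K_0$ lies in $K_0$. Using $H(L)$, we may therefore fix closed convex sets $C_i$ and $u_0\in V$ with

$$K_0=C_1\cup\dots\cup C_k,\qquad Lu_0\in\operatorname{int}C_i\quad\text{for all } i.\tag{7}$$

For $I\subset[k]$, let $K_I=\bigcap_{i\in I}L^{-1}(C_i)$, with $K_\emptyset=V$.

**Problem 2.** *Find $u_I\in K_I$ such that $\Phi(u_I,v)\ge0$ for all $v\in K_I$.*

Until the end of Step 3, we use only $H(L)$, (7) and these two properties:

- **(P1)** $\Phi(u,\cdot)$ is convex and continuous, and $\Phi(u,u)=0$.
- **(P2)** Problem 2 has exactly one solution for each nonempty $I$.

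Let $S$ be the solution set of Problem 1. For $u\in K$, put

$$I(u)=\{i\mid Lu\in C_i\},\qquad \mathcal U(u)=\{I\ne\emptyset\mid u_I=u\},\qquad \operatorname{ind}(u)=\sum_{I\in\mathcal U(u)}(-1)^{|I|-1}.$$

When $u$ is fixed, we write $w=u_0-u$, $T_i=T_{C_i}(Lu)$ for $i\in I(u)$, $T=\bigcup_{i\in I(u)}T_i$, and

$$G=\{z\in V\mid\Phi(u,u+tz)<0\text{ for some }t>0\},\qquad G_i=G\cap L^{-1}(T_i).$$

By (P1), the inequality defining $G$ persists for smaller $t>0$. Thus $G$ is an open convex cone, possibly empty, and

$$u\in S\iff G\cap T_K(u)=\emptyset.\tag{8}$$

Since $Lw$ is interior to the convex cone $\mathbb R_+(C_i-Lu)$, whose closure is $T_i$, we have

$$T_i+\varepsilon Lw\subset\mathbb R_+(C_i-Lu)\quad\text{for }\varepsilon>0,\ i\in I(u).\tag{9}$$

**Lemma 4.** *Let $u\in K$. A nonempty set $I$ belongs to $\mathcal U(u)$ if and only if $I\subset I(u)$ and $\bigcap_{i\in I}G_i=\emptyset$. Consequently, $\operatorname{ind}(u)=1-\chi(\mathcal N)$, where $\mathcal N$ is the nerve of $(G_i)_{i\in I(u)}$.*

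**Proof.** The inclusion $I\subset I(u)$ means that $u\in K_I$. Assume it holds. If $v\in K_I$ and $\Phi(u,v)<0$, then $v-u\in\bigcap_{i\in I}G_i$. Conversely, let $z$ belong to this intersection. For small $\varepsilon>0$, the vector $z'=z+\varepsilon w$ lies in $G$. By (9), we have $u+tz'\in K_I$ and $\Phi(u,u+tz')<0$ for small $t>0$. This proves the equivalence. The formula follows because the sum of $(-1)^{|I|-1}$ over all nonempty $I\subset I(u)$ equals $1$. □

The proof now proceeds in five steps.

**Step 1.** We show that

$$u=u_{I(u)}\ \text{ for }u\in S,\qquad \operatorname{ind}(u)=0\ \text{ for }u\in K\setminus S,\qquad \sum_{u\in S}\operatorname{ind}(u)=1.\tag{10}$$

If $u\in S$, then (8) and Lemma 1 give $\bigcap_{i\in I(u)}G_i=\emptyset$. Lemma 4 yields the first assertion.

If $u\in K\setminus S$, choose $z\in G\cap T_K(u)$. Let $P\subset G$ be a polytope containing $z$ and a point of each nonempty intersection of the sets $G_i$. The compact convex sets $P\cap L^{-1}(T_i)$ have nerve $\mathcal N$ and union $P\cap L^{-1}(T)$. Since $T+T_{K_0}(Lu)\subset T$, this union contains $z$ and is star-shaped with respect to $z$. Lemma 2 gives $\chi(\mathcal N)=1$, so $\operatorname{ind}(u)=0$.

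The families $\mathcal U(u)$ partition the nonempty subsets of $[k]$, which gives the last assertion. In particular, $1\le|S|\le2^k-1$. This proves (a) for $n=\infty$.

**Step 2.** Let $n<\infty$ and $u\in S$. For $m\ge1$, let $\nu_m$ be the number of $m$-element members of $\mathcal U(u)$. Put $F(u)=\nu_{n-1}+\nu_{n-3}+\cdots$, where only positive subscripts occur. We claim that

$$1+(-1)^n\operatorname{ind}(u)\le2F(u).\tag{11}$$

We first observe that

$$G\ne\emptyset\quad\Longrightarrow\quad Lu\notin\operatorname{int}K_0\ \text{ and }\ -Lw\notin T.\tag{12}$$

The first conclusion follows from (8), in any dimension. If $-Lw\in T_i$, then (9) with $\varepsilon=1/2$ gives $Lu-tLw\in C_i$ for some $t>0$. As $Lu+Lw\in\operatorname{int}C_i$, this forces $Lu\in\operatorname{int}C_i$, a contradiction.

Suppose $n=1$. Either $G$ is empty or, by (12), every $T_i$ is the half-line $\mathbb R_+Lw$. In both cases the sets $G_i$ coincide. Their intersection is empty, so $\mathcal N$ is empty and $\operatorname{ind}(u)=1$. Thus (11) holds.

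Now let $n\ge2$. The operator $L$ is onto, so $G'=L(G)$ is an open convex cone. By (8), it does not contain $0$. Choose a nonzero linear functional $\zeta$ which is positive on $G'$, and set $Y=\{\zeta=1\}$. Then $\mathcal N$ is the nerve of the convex sets

$$Q_i=G'\cap T_i\cap Y,\qquad i\in I(u),$$

in the $(n-1)$-dimensional affine space $Y$. It is also the nerve of the compact sets $P\cap T_i$, for any polytope $P\subset G'\cap Y$ that meets each nonempty intersection of the $Q_i$.

Let $\Delta$ be the full simplex on $I(u)$, and put $b_m=\dim H_{m-1}(\Delta,\mathcal N)$. By Lemma 4, the $m$-element members of $\mathcal U(u)$ form a basis of the relative chains of degree $m-1$. Hence

$$b_m\le\nu_m,\qquad \operatorname{ind}(u)=\sum_{m\ge1}(-1)^{m-1}b_m.$$

For $m\ge2$, we have $b_m=\dim\widetilde H_{m-2}(\mathcal N)$. Lemma 2 therefore gives $b_m=0$ for $m>n$, and so

$$(-1)^n\operatorname{ind}(u)\le F(u)-b_n.\tag{13}$$

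This proves (11) when $F(u)\ge1$.

Suppose $F(u)=0$. The family $\mathcal U(u)$ is nonempty by (10). Let $I$ be a minimal member. Helly's theorem gives $|I|\le n$, and $F(u)=0$ implies that $|I|$ has the parity of $n$.

If $|I|\le n-2$, then $I=I(u)$, since otherwise adding one index to $I$ would produce a set counted by $F(u)$. In this case $\mathcal U(u)=\{I\}$ and $(-1)^n\operatorname{ind}(u)=-1$, as required.

It remains to treat $|I|=n$, and by (13) it suffices to show that $b_n\ge1$. By minimality, we can choose $z_i\in\bigcap_{l\in I\setminus\{i\}}Q_l$ for each $i\in I$. Consider a relation

$$\sum_{i\in I}\alpha_iz_i+\beta Lw=0\quad\text{with }\beta\ge0.$$

We assert that all $\alpha_i$ are nonnegative. Otherwise, the vector

$$y=\sum_{\alpha_i<0}|\alpha_i|z_i=\sum_{\alpha_i\ge0}\alpha_iz_i+\beta Lw$$

belongs to $G'$. It also belongs to every $T_l$ with $l\in I$: use the first expression if $\alpha_l\ge0$, and the second if $\alpha_l<0$. This contradicts $I\in\mathcal U(u)$.

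Taking $\beta=0$ and applying the assertion to $\pm\alpha$, we see that the $z_i$ form a basis of $E$. Taking $\beta=1$, we get $-Lw=\sum\alpha_iz_i$ with $\alpha_i\ge0$. If some $\alpha_l$ vanished, we would have $-Lw\in T_l$, contrary to (12). Thus $p=-Lw/\sum\alpha_i$ is interior, relative to $Y$, to the simplex $\Sigma=\operatorname{co}\{z_i\mid i\in I\}$. Moreover, $p\notin T$, while the facet of $\Sigma$ opposite $z_l$ lies in $T_l$. Enlarging $P$ so that it contains $\Sigma$, we obtain

$$\partial\Sigma\subset P\cap T\subset Y\setminus\{p\}.$$

Radial projection from $p$ retracts $P\cap T$ onto the $(n-2)$-sphere $\partial\Sigma$. By Lemma 2, $\widetilde H_{n-2}(\mathcal N)\ne0$. Hence $b_n\ge1$, and (11) is proved.

We now sum (11) over $S$. By (10) and the disjointness of the families $\mathcal U(u)$,

$$|S|+(-1)^n\le2\sum_{\substack{1\le m<n\\ n-m\text{ odd}}}\binom km.$$

For either parity of $n$, this reads

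$$|S|\le2\sum_{\substack{0\le m<n\\ n-m\text{ odd}}}\binom km-1=N(k,n),$$

where the equality is Pascal's rule. This proves (a).

**Step 3.** Let $1\le d<k$. We show that $|S|=N(k,d+1)$ under the following two conditions:

- **(i)** $I(u_I)=I$ whenever $1\le|I|\le d$.
- **(ii)** No point lies on the boundaries of $d+2$ of the sets $C_i$.

By (i), the points $u_I$ with $1\le|I|\le d$ are distinct and satisfy $\mathcal U(u_I)=\{I\}$. They are solutions by (10), and their indices add up to

$$\sum_{m=1}^d(-1)^{m-1}\binom km=1-(-1)^d\binom{k-1}{d}.$$

Let $u$ be any other solution. Every member of $\mathcal U(u)$ has more than $d$ elements, so $G\ne\emptyset$ by Lemma 4. Thus $Lu\notin\operatorname{int}K_0$, and (ii) gives $|I(u)|\le d+1$. It follows that $\mathcal U(u)=\{I(u)\}$, $|I(u)|=d+1$ and $\operatorname{ind}(u)=(-1)^d$. By (10), there are exactly $\binom{k-1}{d}$ such solutions. Therefore

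$$|S|=\sum_{m=1}^d\binom km+\binom{k-1}{d}=N(k,d+1).$$

**Step 4.** For $1\le d<k$, we construct strongly convex functions $g_1,\dots,g_k$ on $\mathbb R^d$ with two properties. First, no $d+2$ of them agree at any point. Second, if $y_I$ is the minimizer of $g_I=\max_{i\in I}g_i$, then

$$g_l(y_I)>g_I(y_I)\quad\text{whenever }1\le|I|\le d\text{ and }l\notin I.\tag{14}$$

Choose affine functions $a_1,\dots,a_k$ such that any $d$ of their gradients are independent and no $d+1$ of them have a common zero. For $1\le|I|\le d$, let $\pi_I$ be the orthogonal projection onto $Z_I=\{y\mid a_i(y)=0\text{ for }i\in I\}$. For $l\notin I$, the affine function $a_l\circ\pi_I$ is not identically zero. We can thus fix $p\in\mathbb R^d$ with $a_l(\pi_Ip)\ne0$ for all these pairs $(I,l)$. Put

$$g_i(y)=|y-p|^2+s|a_i(y)|+\gamma_i.$$

First take $\gamma=0$ and let $s\to\infty$. Since $g_I(y_I)\le|\pi_Ip-p|^2$, the points $y_I$ stay bounded. Each cluster point lies in $Z_I$ and is at least as close to $p$ as $\pi_Ip$. Hence $y_I\to\pi_Ip$ and $g_l(y_I)\to\infty$ for $l\notin I$. Fix $s$ so large that (14) holds.

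By strong convexity, the minimizers depend continuously on $\gamma$, so (14) persists for small $\gamma$. If $d+2$ given functions agree somewhere, the corresponding coordinates of $\gamma$ lie in the image of the locally Lipschitz map

$$\mathbb R^{d+1}\ni(y,h)\longmapsto\big(h-|y-p|^2-s|a_i(y)|\big)_i\in\mathbb R^{d+2}.$$

This image has measure zero. Almost every small $\gamma$ therefore gives both properties.

**Step 5.** We prove (b). If $\min\{k,n\}=1$, then $N(k,n)=1$, and we take $K_0=E$ and $\eta=0$. Otherwise, let $d=\min\{k,n\}-1$ and choose a bounded linear surjection $R\colon E\to\mathbb R^d\times\mathbb R$. Let $\eta$ be its last coordinate, and put $C_i=R^{-1}(\operatorname{epi}g_i)$. These closed convex sets contain a common ball, so their union satisfies $H(K)$. Condition (ii) holds by Step 4.

Fix $I$ with $1\le|I|\le d$. Since $RL$ is onto, there is $v\in V$ with $RLv=(y_I,g_I(y_I))$. Let $u_I$ correspond to the load $f-tL^*\eta$, and write $RLu_I=(y,h)$. Testing Problem 2 with $v$ and using (6) for the load $f$, we get

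$$g_I(y)\le h\le g_I(y_I)+M(v)/t.\tag{15}$$

By strong convexity, $(y,h)\to(y_I,g_I(y_I))$ as $t\to\infty$, uniformly for $f\in D$. Hence (14) gives (i) for large $t$. By Step 3, there are $N(k,d+1)=N(k,n)$ solutions. □

The same proof applies to superpotentials with concave kinks, such as $-|r|$, which violate the second inequality in $H(j)$ for every constant $\alpha_j$.

**Corollary 1.** *Let the data be admissible, $f\in V^*$, and $\psi=\min\{\psi_1,\dots,\psi_k\}$ with $\psi_i\colon E\to\mathbb R$ convex and continuous. Then the inequality*

$$\Phi(u,v)+\psi^0(Lu;Lv-Lu)\ge0\quad\text{for all }v\in V\tag{16}$$

*has at least one and at most $N(k,n+1)$ solutions $u\in V$. For all admissible data and every $f$, the upper bound is attained by some such $\psi$.*

**Proof.** On $V\times\mathbb R$, consider the operator $(u,s)\mapsto(Lu,s)$, the sets $C_i=\operatorname{epi}\psi_i$, and

$$\widetilde\Phi\big((u,s),(v,r)\big)=\Phi(u,v)+r-s.$$

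Conditions $H(L)$, (7) and (P1) hold. Let $\psi_I=\max_{i\in I}\psi_i$. A pair $(u,s)$ solves the corresponding Problem 2 exactly when $s=\psi_I(Lu)$ and

$$\Phi(u,v)+\psi_I(Lv)-\psi_I(Lu)\ge0\quad\text{for all }v\in V.$$

Thus (P2) follows from Lemma 3 with $\varphi+\psi_I\circ L$ in place of $\varphi$. A solution of the corresponding Problem 1 has $s=\psi(Lu)$, since otherwise $(u,s-1)$ is a test element. By (3), these solutions correspond bijectively to those of (16). Steps 1 and 2 give the bounds.

For sharpness, we may assume $k\ge2$. Let $d=\min\{n,k-1\}$, take a bounded linear surjection $R\colon E\to\mathbb R^d$, and put $\psi_i=t\,g_i\circ R$. Condition (ii) holds. As in (15), $g_I(RLu_I)\le g_I(y_I)+O(1/t)$, so $RLu_I\to y_I$. By (14), condition (i) holds for large $t$, and Step 3 applies. □

## 5. Classification of Solution Patterns

In this section, the data are admissible and a decomposition (7) is fixed. We say that the problem is in *general position* if

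$$Lu_I\notin\partial C_l\quad\text{for all }I\subset[k]\text{ and }l\notin I,\tag{17}$$

where $\partial C_l$ is the boundary of $C_l$. This includes $I=\emptyset$, for which $u_\emptyset$ is the unconstrained solution.

**Remark 2.** Condition (17) holds after replacing each $C_i$ by $Lu_0+r_i(C_i-Lu_0)$, for almost every $r\in(0,\infty)^k$. Indeed, let $u=u_I(r)$, $u'=u_I(r')$ and $\theta=\min_i\min\{r_i/r_i',r_i'/r_i\}$. Test the two inequalities with $u_0+\theta(u'-u_0)$ and $u_0+\theta(u-u_0)$. Convexity, (5) and (6) give

$$\theta\mu\|u-u'\|^2\le2(1-\theta)M(u_0).$$

Thus $u_I(r)$ is continuous, and it does not depend on $r_l$ for $l\notin I$. Condition (17) fails for $(I,l)$ only if $r_l$ equals the Minkowski functional of $C_l-Lu_0$ at $Lu_I(r)-Lu_0$. This defines a null set.

For $u\in V$, let $B(u)=\{i\mid Lu\in\partial C_i\}$, and put $I(u)=\emptyset$ if $u\notin K$.

**Lemma 5.** *Assume (17), and let $u=u_I$ for some $I\subset[k]$. Then*

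$$\{J\mid u_J=u\}=\{J\mid B(u)\subset J\subset I(u)\}.\tag{18}$$

*If $u\ne u_\emptyset$, then $u\in S$ if and only if $B(u)=I(u)$. The number of solutions is odd.*

**Proof.** The inclusion from left to right follows from (17). The sets $K_I$ and $K_{B(u)}$ coincide near $u$, so (P1) gives $u=u_{B(u)}$. For $J$ on the right-hand side, we have $u\in K_J\subset K_{B(u)}$, and hence $u_J=u$.

Let $u\ne u_\emptyset$. If $B(u)=I(u)$, then $\operatorname{ind}(u)=\pm1$, so $u\in S$ by (10). Otherwise $T_K(u)=V$, and $u\notin S$ because $u\ne u_\emptyset$. Finally, if $u_\emptyset\in K$, its cone $G$ is empty, so it is a solution of index $1$. Every solution thus has index $\pm1$, and (10) shows that $|S|$ is odd. □

The *pattern* of the problem is the family $\{I(u)\mid u\in S\}$. By (10), its members correspond bijectively to the solutions.

Following [14], a *combinatorial vector field* on the simplex with vertex set $[k]$ is a partition of the nonempty subsets of $[k]$ into blocks of the form $\{I\}$ or $\{I,I\cup\{i\}\}$ with $i\notin I$. A set which forms a block by itself is a *critical face*. For a block $p$, let $p^-\subset p^+$ be its smallest and largest members. We write $p\to q$ if $p\ne q$ and $p^-\subset q^+$. The field is *acyclic* if this relation has no directed cycle.

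**Theorem 2.** *Let $\mathcal F$ be a family of nonempty subsets of $[k]$. Consider instances of Problem 1, in spaces of any dimension, with admissible data satisfying (7), (17) and $u_\emptyset\notin K$.*

*(a) $\mathcal F$ is the pattern of such an instance if and only if it is the family of critical faces of a combinatorial vector field.*

*(b) $\mathcal F$ is the pattern of such an instance with a potential operator if and only if it is the family of critical faces of an acyclic field.*

*In both cases, the instance can be chosen with $V=E$ Euclidean, $L=\mathrm{Id}$, polyhedral sets $C_i$, $j=\varphi=0$, $f=0$ and $A$ linear. In (b), one can take $A=\mathrm{Id}$.*

**Proof.** (i) We first prove necessity. The intervals (18) partition the subsets of $[k]$, and the interval of $u_\emptyset$ is $\{\emptyset\}$. By Lemma 5, the other one-element intervals give exactly the pattern. In each remaining interval, fix $i\in I(u)\setminus B(u)$ and pair every member $J$ not containing $i$ with $J\cup\{i\}$. This defines the required field.

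Assume that $A=\Psi'$, and let $\mathcal E=\Psi+j+\varphi-f$. We use an energy estimate of the kind found in [18]. For $u_t=u+t(v-u)$, the function $t\mapsto(\Psi+j)(u_t)$ is Lipschitz on $[0,1]$. Almost everywhere, its derivative is at least

$$\langle Au_t,v-u\rangle-j^0(u_t;u-v)\ge\langle Au,v-u\rangle+j^0(u;v-u)+\mu t\|v-u\|^2.$$

Integration gives $\mathcal E(v)-\mathcal E(u)\ge\Phi(u,v)+\frac\mu2\|v-u\|^2$.

Let $u_p$ be the common value of $u_J$ for $J\in p$. If $p\to q$, then $u_q\in K_{p^-}$, so $\mathcal E(u_q)>\mathcal E(u_p)$ unless $u_q=u_p$. A directed cycle would therefore stay in a single interval. Within an interval, $p\to q$ implies $p^-\subsetneq q^-$, so no cycle exists.

(ii) Conversely, let a field be given. Number its blocks $1,\dots,r-1$. Add an index $r$ with $r^-=\emptyset$ and $r^+=[k]$, and add only the arrows $p\to r$ for $p<r$. We never have both $p\to q$ and $q\to p$, since $p^-\cup q^-$ would then belong to both blocks.

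We choose a basis $x_1,\dots,x_r$ of $V=E=\mathbb R^r$ and a strongly monotone linear operator $A$ such that

$$\langle Ax_p,x_q-x_p\rangle=1\quad\text{whenever }p\to q.\tag{19}$$

In general, take the standard basis $x_p=e_p$ and $A=\mathrm{Id}+2W$, where $W$ is skew-symmetric and $\langle We_p,e_q\rangle=1$ for $p\to q$. If the field is acyclic, number the blocks so that $p\to q$ implies $p<q$, and take $A=\mathrm{Id}$ and $x_p=e_p+2\sum_{s<p}e_s$.

For each $p<r$, there are vectors $\xi_{p,i}$, $i\in p^-$, such that

$$\sum_{i\in p^-}\xi_{p,i}=Ax_p,\qquad \langle\xi_{p,i},x_q-x_p\rangle>0\quad\text{if }q\ne p\text{ and }i\in q^+.\tag{20}$$

To see this, note that $x_p$ and the vectors $x_q-x_p$, $q\ne p$, form a basis. Split the number $\langle Ax_p,x_p\rangle$ arbitrarily among the indices $i\in p^-$. Split each $\langle Ax_p,x_q-x_p\rangle$ so that the summands with $i\in q^+$ are positive. If $p^-\subset q^+$, this is possible by (19). Otherwise, at least one summand has no prescribed sign.

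(iii) Let $\lambda_q$ be the coordinate functionals of the basis $(x_q)$. Define the polyhedron $C_i$ by the inequalities

$$\sum_q\lambda_q(x)\ge\tfrac12,\qquad \lambda_q(x)\le\tfrac12\ \text{ if }i\notin q^+,\qquad \langle\xi_{p,i},x-x_p\rangle\ge0\ \text{ if }i\in p^-.$$

By (20), $x_q\in C_i$ exactly when $i\in q^+$, and $x_q\in\operatorname{int}C_i$ when $i\in q^+\setminus q^-$. In particular, (7) holds with $u_0=x_r$. With $j=\varphi=0$ and $f=0$, we have $u_\emptyset=0\notin K$.

If $I$ belongs to the block $p$, then $x_p\in K_I$ and

$$\langle Ax_p,v-x_p\rangle=\sum_{i\in p^-}\langle\xi_{p,i},v-x_p\rangle\ge0\quad\text{for all }v\in K_I.$$

Thus $u_I=x_p$. For $l\notin I$, the point $x_p$ is either interior to $C_l$ or outside it, so (17) holds. The intervals (18) other than $\{\emptyset\}$ are precisely the given blocks. By Lemma 5, the pattern consists of the critical faces. □

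**Remark 3.** Let $k=3$. Pair $\{1\}$ with $\{1,2\}$, $\{2\}$ with $\{2,3\}$, and $\{3\}$ with $\{1,3\}$. Theorem 2 gives a problem whose only solution is $u_{\{1,2,3\}}$. Solving the inequality on each piece, and on each intersection of two pieces, then produces no solution of Problem 1. On the other hand, the family $\{\{2\},\{3\},\{1,2\},\{1,3\},\{1,2,3\}\}$ satisfies the index identity in (10), but it is not a pattern in Theorem 2, because the remaining sets $\{1\}$ and $\{2,3\}$ cannot be paired.

## 6. Semipermeability Model

We apply Theorem 1 to the heat conduction model of [6], with a constraint on finitely many sensor readings. Let $\Omega$ be a bounded Lipschitz domain whose boundary is divided into measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, with $\Gamma_1$ of positive measure. Equip $V=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma_1\}$ with the norm $\|\nabla v\|_{L^2}$, and set

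$$\langle Au,v\rangle=\int_\Omega a\nabla u\cdot\nabla v\,dx,$$

$$j(v)=\int_\Omega j_1(v)\,dx+\int_{\Gamma_2}j_2(v)\,d\Gamma,\qquad \varphi(v)=\int_\Omega h_1(v)\,dx+\int_{\Gamma_3}h_2(v)\,d\Gamma.$$

The conductivity matrix $a$ is bounded and measurable, need not be symmetric, and satisfies $a\xi\cdot\xi\ge\alpha_0|\xi|^2$. For $s=1,2$, we assume that $h_s$ and $r\mapsto j_s(r)+\beta_sr^2/2$ are convex functions on $\mathbb R$ of at most quadratic growth, with $\beta_s\ge0$. We also require

$$\alpha_0>\beta_1c_\Omega^2+\beta_2c_\Gamma^2,$$

where $c_\Omega$ and $c_\Gamma$ are the norms of the embedding $V\to L^2(\Omega)$ and the trace $V\to L^2(\Gamma_2)$. Finally, let $Lv\in\mathbb R^n$ list the mean values of $v$ over $n$ disjoint nonempty open subsets of $\Omega$.

The operator $L$ is onto. The functional $j$ is a continuous convex functional of quadratic growth minus a quadratic form, so $H(j)$ holds with $\alpha_j=\beta_1c_\Omega^2+\beta_2c_\Gamma^2$. The data are therefore admissible.

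Suppose that the readings must fall in one of $k$ closed convex operating ranges with a common interior point. By Theorem 1, Problem 1 has between $1$ and $N(k,n)$ stationary temperatures for every load. For three sensors and ten ranges, at most $91$ of the $1023$ candidates $u_I$, $I\ne\emptyset$, are distinct solutions. Suitable ranges and loads produce exactly $91$, for every conductivity and all semipermeability laws satisfying the assumptions above.

## 7. Conclusions

On a union of $k$ convex sets which is closed and star-shaped with respect to a ball, the hypotheses that give uniqueness in the convex case give the sharp bound $N(k,n)$. Every solution solves a convex problem on an intersection of the pieces. In general position the number of solutions is odd, and if the unconstrained solution is infeasible, their pattern is described by a combinatorial vector field.

The construction in Theorem 2 uses a space whose dimension grows exponentially with $k$. We have not determined which patterns occur in a prescribed dimension $n$.
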